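# THE PRICE OF SOFT CONSISTENCY IN IMPLICITLY REGULARIZED IMAGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized gradient descent (GD) on local image differences was recently proposed as a substitute for total variation (TV) regression. A quadratic term with a default weight replaces the constraint that the differences come from an image. We study the statistical cost of this relaxation on a grid of side $q$ in dimension $d\ge2$. For every difference order, we construct a correlated Gaussian design and a two-voxel coefficient image on which the explicit penalty has risk $O(\sigma^2\log N/n)$, where $N\asymp\min\{n,q\}$. On the same instance, every iterate of GD with small initialization and capped backtracking has risk $\Omega(\sigma^2N/n)$. The covariance is singular, but can be made positive definite for any fixed initialization and iteration budget.

For first differences we prove a matching upper bound, valid for fixed designs and Gaussian noise. With $\kappa$ times the default weight and vanishing initialization, optimally stopped gradient flow has in-sample risk at most $O((1+q/\kappa)\log^2q)$ times the sum of the risk and the degrees-of-freedom term of TV. In this comparison, the default weight is too small in the worst case by a factor $q$, up to logarithms. For isotropic Gaussian designs with $n\ge q^{d-1}\log q$, it loses only logarithmic factors. The proof uses a sharp energy inequality for capacity-constrained flows on grids.

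## 1 Introduction

Scalar-on-image regression is often regularized by penalizing the local differences of the coefficient image (Rudin et al., 1992; Wang & Zhu, 2017). In two or more dimensions there are more differences than voxels, and most arrays of differences do not come from an image. TV regression searches only over those that do. Anonymous (2027) instead treats the differences as free variables, factorizes them as $w=u^{\odot2}-v^{\odot2}$, and penalizes their squared distance from the consistent arrays. The weight of this term is set to the largest curvature of the data fit. That paper proves a slow $n^{-1/2}$ rate for early-stopped GD and reports accuracy comparable to TV. It also shows that, for every positive weight, converged gradient flow approaches the minimum-variation interpolants as the initialization vanishes.

Two lines of earlier work bear on this method. The first compares analysis and synthesis formulations (Elad et al., 2007; Ortelli & van de Geer, 2019) and interpolates between them with a quadratic coupling (Shen et al., 2011). The closest method is the split linearized Bregman iteration of Huang et al. (2020), where a looser coupling can weaken the conditions for support recovery. The second line gives risk bounds for early-stopped mirror descent that match those of explicit $\ell_1$ regularization (Vaškevičius et al., 2020; Wegel et al., 2025). Slow-rate lower bounds are known for explicit sparse penalties (Dalalyan et al., 2017; Zhang et al., 2017), but they do not isolate the effect of relaxing consistency. We are not aware of a sharp answer to the following question: *how much accuracy can soft consistency lose relative to TV, and which weight prevents the loss?*

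Our first result shows that the loss can grow almost linearly with the side length $q$ of the grid. A flat patch of differences that fades toward its rim is nearly consistent, although completing it to an image costs a constant fraction more variation. We correlate such a patch with one relevant voxel. TV rejects the patch. GD with small initialization and capped steps overfits the noise before it recovers the voxel. When $q$ is a large multiple of $n$, TV has risk $O(\sigma^2\log n/n)$ and all iterates have risk $\Omega(\sigma^2)$.

Our second result shows that, for first differences, this example is the worst possible up to logarithms. It concerns the in-sample risk of optimally stopped gradient flow at vanishing initialization, measured against the risk plus the degrees-of-freedom term of TV. The main tool states that any demand that can be routed through the grid under unit capacities has such a routing with energy $O(q)$ times that of the electrical flow. Appendix A proves the lower bounds, and Appendix B proves the upper bounds.

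## 2 Problem Setup and the Consistency Term

We observe $y=Xb^\star+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The vector $b^\star\in\mathbb R^p$ is an image on $\{1,\dots,q\}^d$, with $d\ge2$ and $p=q^d$. For an order index $k\ge0$, the matrix $D\in\mathbb R^{m\times p}$ stacks the $(k+1)$-st forward differences along the $d$ axes, without wraparound. The columns of $Q$ form an orthonormal basis of $\ker D$, which has dimension $(k+1)^d$. We assume that $XQ$ has full column rank.

Unmarked norms are Euclidean or spectral. Constants $c,C>0$ depend only on $d$ and $k$ and may change between displays.

**The factorized method.** Following Anonymous (2027), define

$$P=I-DD^\dagger,\qquad \Pi=I-(XQ)(XQ)^\dagger,\qquad A=\frac{\Pi XD^\dagger}{\sqrt n},\qquad \tilde y=\frac{\Pi y}{\sqrt n}.\tag{1}$$

Then $AP=0$ and $\tilde y=Aw^\star+\xi$, where $w^\star=Db^\star$ and $\xi=\Pi\varepsilon/\sqrt n$. An array $w$ is *consistent* if $Pw=0$. Every $w$ gives an image $b(w)=D^\dagger w+Q(XQ)^\dagger(y-XD^\dagger w)$, with $Db(w)=(I-P)w$. The loss is

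$$\mathcal L(w)=\tfrac12\|Aw-\tilde y\|^2+\tfrac\gamma2\|Pw\|^2=\tfrac12\|\bar Aw-\bar y\|^2,\qquad \gamma=\kappa\|A\|^2,\tag{2}$$

where $\bar A$ stacks $A$ above $\sqrt\gamma P$ and $\bar y=(\tilde y,0)$. The default is $\kappa=1$.

Starting from $u_0=v_0=\alpha\mathbf 1$, GD sets $w_t=u_t^{\odot2}-v_t^{\odot2}$, $g_t=\nabla\mathcal L(w_t)$, and

$$u_{t+1}=u_t\odot(\mathbf 1-2\eta_tg_t),\qquad v_{t+1}=v_t\odot(\mathbf 1+2\eta_tg_t).\tag{3}$$

Gradient flow, denoted by $w(t)$, is the continuous-time version of (3). Backtracking enforces

$$2\eta_t\|g_t\|_\infty<1,\qquad \mathcal L(w_{t+1})\le\mathcal L(w_t)-0.0004\,\eta_t\sum_e(u_{t,e}^2+v_{t,e}^2)g_{t,e}^2.\tag{4}$$

Let $a$ be the result of applying $D$ to the indicator of an *interior* voxel, meaning one at distance at least $k+1$ from the boundary. Its norms do not depend on the voxel. We call a step sequence *admissible* if it satisfies (4) and

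$$\eta_t\le\frac{c_\circ}{\kappa\|A^\top\tilde y\|_\infty},\qquad c_\circ=\min\Big\{0.05,\ \frac{\|a\|_\infty}{6\|a\|}\Big\}.\tag{5}$$

For $d\le3$ and $k\le2$ one has $c_\circ=0.05$. In these cases the implemented backtracking rule of Anonymous (2027, Appendix A.5), with the default weight, is admissible.

**Risks and the explicit penalty.** For rows with covariance $\Sigma$, let $\mathcal R(b)=(b-b^\star)^\top\Sigma(b-b^\star)$. The in-sample error $\mathrm{Pred}_n(b)=\|X(b-b^\star)\|^2/n$ satisfies

$$\mathrm{Pred}_n(b(w))=\|A(w-w^\star)\|^2+\|(I-\Pi)\varepsilon\|^2/n.\tag{6}$$

For every $k$, a *TV fit* $\hat b_\lambda$ is a minimizer of $\|Xb-y\|^2/(2n)+\lambda\|Db\|_1$. Equivalently, $\hat b_\lambda=b(\hat w)$, where $\hat w$ minimizes $\frac12\|Aw-\tilde y\|^2+\lambda\|w\|_1$ over consistent arrays.

For fixed $X$, its degrees of freedom are $\mathrm{df}(\lambda)=\sigma^{-2}\,\mathbb E\,\varepsilon^\top X(\hat b_\lambda-b^\star)$. When $k=0$, this is at most the expected number of constant regions of $\hat b_\lambda$ (Tibshirani & Taylor, 2012).

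## 3 A Design with a Confounding Patch

The construction rests on the following geometric fact.

**Lemma 1 (A nearly consistent patch).** *There is $\delta=\delta(d,k)\in(0,1)$ such that, for $q\ge C$, there are arrays $s,z,\omega\in\mathbb R^m$ with*

$$s\in\{0,1\}^m,\qquad \|s\|^2\le q^{d-1},\qquad D^\top z=0,\qquad \|(1+\delta)s-z\|_\infty\le1-\delta,\tag{7}$$

$$\omega\ge0,\qquad \langle s,\omega\rangle=\|\omega\|_1=1,\qquad \|\omega\|_\infty\le Cq^{1-d},\qquad \|P\omega\|^2\le Cq^{-d}.\tag{8}$$

*All three are supported on differences that involve only voxels with first coordinate at most $q/2$.*

By (7), the functional $w\mapsto(1+\delta)\langle s,w\rangle$ is at most $1-\delta$ on consistent arrays of unit $\ell_1$ norm. By (8), it equals $1+\delta$ at the unit array $\omega$, which the consistency term barely penalizes.

**The instance.** Fix an integer $N$ with $C\le N\le c\min\{n,q/\kappa\}$. Choose $N+2$ interior voxels with first coordinate above $q/2$. Denote their indicators by $\iota_0,\dots,\iota_{N+1}$, and space them so that the arrays $a_j=D\iota_j$ have disjoint supports. Put

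$$S=\operatorname{supp}a_0\cup\operatorname{supp}a_1,\qquad \beta=\frac{\epsilon}{\sqrt N},\qquad B=B_0q^{(d-1)/2},\qquad H=5N\|a\|,$$

where $\epsilon$ is a small constant and $B_0$ is a large one. Let $\Phi$ be the matrix with the following rows:

- a *confounded* row $\varphi=\operatorname{sign}(a_0)+(1+\delta)s$;
- an orthonormal basis of the arrays supported on $S$ and orthogonal to $a_0$;
- a *weak* row $\beta a_0/\|a\|$;
- a *strong* row $Ba_1/\|a\|$;
- $N$ *nuisance* rows $a_j/\|a\|^2$, for $2\le j\le N+1$.

With independent standard Gaussian matrices $G$ and $G_0$ having $n$ rows, set

$$X=G\Phi D+G_0Q^\top,\qquad b^\star=\frac{\sigma}{\sqrt n}(H\iota_0+N\iota_1).\tag{9}$$

The patch explains the confounded feature with less $\ell_1$ mass than the true voxel $\iota_0$ requires. Only the weak row and the small inconsistency $P\omega$ distinguish the two explanations. The strong row serves only to make the cap (5) small. A similar competition between a weak signal and many noise directions appears in the lower bounds of Dalalyan et al. (2017) and Zhang et al. (2017).

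## 4 Theoretical Guarantees

We first give the finite-step lower bound, then the flow inequality and the matching upper bound, and finally the consequence for isotropic designs.

### 4.1 A lower bound for every iterate

**Theorem 2 (Finite-step lower bound).** *Let $d\ge2$, $k\ge0$, $\kappa\ge1$, and $C\le N\le c\min\{n,q/\kappa\}$. The instance (9) has $\operatorname{supp}Db^\star=S$, $|S|=2d(k+2)$, and*

$$\|(Dh)_S\|_1\le(1-\delta)\|(Dh)_{S^c}\|_1+C\|\Sigma^{1/2}h\|\qquad\text{for all }h\in\mathbb R^p.\tag{10}$$

*With probability at least $1-1/N$, both of the following hold.*

*(i) Every TV fit with $\lambda=5\sigma\sqrt{\log N/n}$ satisfies $\mathcal R(\hat b_\lambda)\le C\sigma^2\log N/n$.*

*(ii) For every $\alpha>0$ with $m\alpha^2\le\sigma/\sqrt n$, every admissible step sequence, and every $T\ge0$,*

$$\min\{\mathcal R(b(w_T)),\ \mathrm{Pred}_n(b(w_T))\}\ge c\,\sigma^2N/n.$$

*The same bound holds at every time along gradient flow.*

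*The covariance in (9) is singular. Given $\alpha$ and a finite budget $T_{\max}$, it can be replaced by $\Sigma+\varsigma^2I$ with some $\varsigma>0$. Then (10) still holds, and with probability at least $1-2/N$ so do (i) and the bound in (ii) for GD iterates with this $\alpha$ and $T\le T_{\max}$.*

Since (ii) covers all iterates, no stopping rule or validation set avoids it. Condition (10) is a compatibility, or robust null-space, condition of the kind that gives TV fast rates.

For comparison, put $\ell=\max_j\|\Sigma^{1/2}D^\dagger e_j\|$ and $V=\|Db^\star\|_1$. Up to logarithms, the leading term of the upper bound in Anonymous (2027, Theorem 2) is $\sigma\ell V/\sqrt n$. The conservative steps used there satisfy $\eta_t\le1/(m\ell^2V)$.

**Corollary 3 (The slow rate persists under compatibility).** *Let $k=0$ and $\kappa=1$. Theorem 2 remains true with $B=0$ if the cap (5) is replaced by $\eta_t\le1/(m\ell^2V)$. This design has $\ell\le C\log q$, and the lower bound in (ii) is at least $c\,\sigma\ell V/(\sqrt n\log q)$.*

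Thus that leading term can be attained up to logarithms even with $4d$ nonzero differences and a design satisfying (10).

### 4.2 A flow inequality and the matching upper bound

For the rest of this section, $k=0$. For any matrix $A$ with $AP=0$, define

$$\mathcal H(\phi)=\sum_e\min\{|(D\phi)_e|,|(D\phi)_e|^2\},\qquad \gamma_*=\sup_{0<\max\phi-\min\phi\le q}\frac{\|AD\phi\|^2}{\mathcal H(\phi)}.\tag{11}$$

The images in this supremum satisfy $\|D\phi\|^2\le q\mathcal H(\phi)$. Hence $\gamma_*\le q\|A\|^2$.

**Theorem 4 (Energy of capacity-constrained flows).** *Let $k=0$ and $\|f_0\|_\infty\le1/2$. If the system*

$$(I-P)f=A^\top\theta,\qquad \|f_0+f\|_\infty\le1\tag{12}$$

*has a solution $f$, then it has one with $\|f\|^2\le C\gamma_*\|\theta\|^2$.*

An array $f$ is a flow on the grid, and $(I-P)f$ is the electrical flow with the same demands. Taking $A=I-P$ and $f_0=0$ gives the energy ratio $O(q)$ stated in the introduction.

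This order is sharp. By (7), the demands of $(1+\delta)s$ can be routed under unit capacities and have electrical energy at most $4q^{d-1}$. Any such routing is $f=(1+\delta)s+z'$ with $z'=Pz'$. It satisfies $1\ge\langle f,\omega\rangle=1+\delta+\langle z',P\omega\rangle$, so (8) gives $\|f\|^2\ge cq^d$ for large $q$.

Work on oblivious routing bounds the congestion of the electrical flow (Lawler & Narayanan, 2009; Florescu et al., 2024). K-closedness (Bourgain, 1992) controls two norms at once, each up to a constant. In (12), the capacity must hold exactly.

**Theorem 5 (Comparison with TV).** *Let $k=0$, and fix $X$ with $X\mathbf 1\ne0$ and $A\ne0$. For all $b^\star$, $\gamma>0$, $\lambda>0$, and $0<\alpha<1$, gradient flow satisfies*

$$\mathbb E\inf_{t\ge0}\mathrm{Pred}_n(b(w(t)))\le C\log^2q\,\Big(1+\frac{\gamma_*}{\gamma}\Big)\mathbb E\,\mathrm{Pred}_n(\hat b_\lambda)+C\log q\,\frac{\sigma^2\mathrm{df}(\lambda)}n+\frac{C'}{\log(1/\alpha)}.\tag{13}$$

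*Here $C'<\infty$ depends on the instance and on $\lambda$, but not on $\alpha$.*

The theorem requires no sparsity or eigenvalue assumption. To combine it with Theorem 2, define the price of soft consistency as

$$\mathsf P(q,\kappa)=\sup\frac{\limsup_{\alpha\downarrow0}\mathbb E\inf_t\mathrm{Pred}_n(b(w(t)))}{\inf_{\lambda>0}\{\mathbb E\,\mathrm{Pred}_n(\hat b_\lambda)+\sigma^2\mathrm{df}(\lambda)/n\}},\tag{14}$$

where the supremum runs over all $n$, $\sigma$, $b^\star$, and designs allowed in Theorem 5.

**Corollary 6 (The worst-case price).** *For $k=0$ and $1\le\kappa\le cq$,*

$$\frac{c\,q}{\kappa\log q}\le\mathsf P(q,\kappa)\le\frac{C\,q\log^2q}{\kappa}.$$

*For $\kappa\ge cq$, one has $\mathsf P(q,\kappa)\le C\log^2q$.*

The weight $q\|A\|^2$ therefore gives a polylogarithmic price. For $0<\zeta\le1$, the weight $q^{1-\zeta}\|A\|^2$ does not.

### 4.3 Isotropic designs

**Proposition 7 (Adequacy of the default weight).** *Let $k=0$ and let the rows of $X$ be independent $N(0,I_p/p)$ vectors. With probability at least $1-Ce^{-cn}$,*

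$$\gamma_*\le C\Big(1+\frac{q^{d-1}\log q}{n}\Big)\|A\|^2.$$

For these designs and $n\ge q^{d-1}\log q$, the default weight thus loses only a factor $O(\log^2q)$ in (13).

## 5 Discussion

All positive consistency weights lead to the same interpolating limit, but they can give very different early-stopped risks. For first differences, the weight needed to track TV on every design is $q$ times the data curvature, up to logarithms. Using it also multiplies the largest curvature of (2) by $q$, which may erode the computational advantage of GD.

Our hard designs are adversarial, and Proposition 7 shows that isotropic designs behave better once $n$ is large enough. The upper bound uses oracle stopping, and its remainder decays only as $1/\log(1/\alpha)$. We do not know whether the degrees-of-freedom term can be removed. For $k\ge1$ we have only the lower bound, because the proof of Theorem 4 uses level sets and does not extend to higher differences.

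## A Proofs of the Lower Bounds

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 1

Let $\Delta$ be the $(q-k-1)\times q$ matrix of one-dimensional $(k+1)$-st differences. Fix a smooth function $\chi$ supported in $(0.1,0.4)$ and equal to one on $[0.15,0.35]$. For $1\le i\le q-k-1$, put

$$f_i=\chi(i/q),\qquad f'_i=\chi(i/q)\,\frac{(-i)^{k+1}}{(k+1)!}.$$

The matrix $\Delta^\top$ acts as $(-1)^{k+1}$ times the backward difference of order $k+1$. Hence $\Delta^\top f'$ is bounded by $C$, and it equals one where $i/q\in[0.2,0.3]$. Also, $\|\Delta^\top f\|_\infty\le Cq^{-k-1}$ and $\|f'\|_\infty\le Cq^{k+1}$. Define, block by block,

$$z_0=(f\otimes\Delta^\top f'\otimes\mathbf 1,\ -\Delta^\top f\otimes f'\otimes\mathbf 1,\ 0,\dots,0),$$

where $\mathbf 1$ is constant along the remaining $d-2$ axes. The two contributions to $D^\top z_0$ cancel, and $\|z_0\|_\infty\le C$.

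Let $i_*=\lfloor q/4\rfloor$, and let $s$ indicate the first-block coordinates with $i_1=i_*$ and $i_2/q\in[0.2,0.3]$. Then $z_0=1$ on the support of $s$. Thus $z=2\delta z_0$ satisfies (7) for a small constant $\delta$.

Next take a nonzero smooth $\chi_1\ge0$ supported in $(0.2,0.3)$. Set $\omega=(e_{i_*}\otimes f''\otimes\mathbf 1,0,\dots,0)$, where $f''_i\propto\chi_1(i/q)$ is normalized so that $\|\omega\|_1=1$. Then $\|f''\|_\infty\le Cq^{1-d}$ and $\|\Delta f''\|_\infty\le Cq^{-d-k}$.

Put $\pi_i=\binom{i-i_*-1}{k}$ for $i>i_*$ and $\pi_i=0$ otherwise. Then $\Delta\pi=e_{i_*}$ and $\|\pi\|_\infty\le q^k$. Consequently

$$D(\pi\otimes f''\otimes\mathbf 1)-\omega=(0,\ \pi\otimes\Delta f''\otimes\mathbf 1,\ 0,\dots,0)$$

has at most $q^d$ nonzero entries, each of magnitude at most $Cq^{-d}$. Since $\|P\omega\|$ is the distance from $\omega$ to the range of $D$, this proves (8). The support claim follows from the support of $\chi$. □

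### A.2 Proof of Theorem 2

We choose $B_0$ first, then $\epsilon\le1$, and finally the constants restricting $N$, so that $N$ is large and $N\le\epsilon^2q/\kappa$. Constants denoted by $C$ in Steps 1–6 do not depend on $\epsilon$.

Multiplying $y,b^\star,\alpha^2,\lambda$ by one factor and dividing the steps by it preserves (3)–(5). We may therefore assume $\sigma^2=n$. Then $m\alpha^2\le1$ and $K:=\log(1/\alpha)\ge\frac12\log N$.

**Step 1: a common event and the basic scales.** With $U=\Pi G/\sqrt n$, we have $XQ=G_0$, $A=U\Phi(I-P)$, and

$$\mathcal R(b)=\|\Phi D(b-b^\star)\|^2+\|Q^\top(b-b^\star)\|^2.$$

An $n\times r$ standard Gaussian matrix with $r\le n$ has all singular values within $\sqrt r+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). The matrix $[G_0\ G]$ has $N+O(1)$ columns. Hence, with probability at least $1-2e^{-cn}$, the singular values of $[G_0\ G]/\sqrt n$ lie in $[0.999,1.001]$. The same then holds for $U$, since $U^\top U$ is a Schur complement of the Gram matrix. Fix such a design.

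Because $A(w-w^\star)=U\Phi D(b(w)-b^\star)$, part (ii) reduces by (6) to showing that $\|A(w_T-w^\star)\|^2\ge cN$.

The vector $\xi$ is standard Gaussian on the range of $\Pi$. Let $\xi_0$ be its projection onto the range of $U$, and $\xi_1$ its projection onto the span of the $N$ nuisance columns of $U$. Chi-squared tail bounds give, with probability at least $1-Ce^{-cN}$,

$$N/2\le\|\xi_0\|^2\le2N,\qquad \|\xi_0-\xi_1\|^2\le N/100.\tag{15}$$

In Steps 1–5 we replace $\tilde y$ by $Aw^\star+\xi_0$. This changes $\mathcal L$ by a constant and leaves $A^\top\tilde y$ unchanged.

Let $U_*$ be the column of $U$ belonging to the strong row. The other rows of $\Phi$ form a matrix of norm at most $Cq^{(d-1)/2}$. Hence

$$\Big\|A-\frac{BU_*a_1^\top}{\|a\|}\Big\|\le\frac{CB}{B_0},\qquad \big\|\tilde y-BN\|a\|U_*\big\|\le CN,$$

with constants independent of $B_0$. For large $B_0$, the quantities $\|A\|$, $\|\tilde y\|$, and $\|A^\top\tilde y\|_\infty$ are therefore within one percent of $B$, $BN\|a\|$, and $B^2N\|a\|_\infty$, respectively. With (5) and $\kappa\ge1$, this yields

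$$\eta_t\gamma\le\frac{1.1c_\circ}{N\|a\|_\infty},\qquad \|\tilde y\|\le1.1N\|a\|\sqrt\gamma,\qquad \|\Phi\|^2\le Cq^{d-1}.\tag{16}$$

The rest of the proof uses the strong row and the cap only through (16).

Write $r_t=\bar Aw_t-\bar y$ and $x_t=2\eta_tg_t$. Since $AP=0$ and $\kappa\ge1$, we have $\|\bar A\|^2=\gamma$, so $\|g_t\|\le\sqrt\gamma\|r_t\|$. By (4), $\|r_t\|$ is nonincreasing and at most $\|\tilde y\|$. Thus

$$\|x_t\|_\infty\le\frac{2.42c_\circ\|a\|}{\|a\|_\infty}<\frac12,\qquad \|Pw_t\|\le\frac{\|\tilde y\|}{\sqrt\gamma}\le\frac H4.\tag{17}$$

**Step 2: an inconsistent comparator.** Set $\zeta=a_0/\|a\|_1-\omega/(1+\delta)$. Every row of $\Phi$ except the weak one annihilates $\zeta$, so $\|\Phi\zeta\|\le\beta$. Moreover, $\|P\zeta\|\le\|P\omega\|$. By (8) and (16),

$$\|\bar A\zeta\|\le C\big(\beta+\sqrt\kappa\,\|\Phi\|\,\|P\omega\|\big)\le C\big(\beta+\sqrt{\kappa/q}\big)\le C\epsilon/\sqrt N.\tag{18}$$

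Write $\xi_1=A\sum_{j\ge2}\theta_ja_j$. Then $\|\theta\|\le2\sqrt N$ and $\|\theta\|_1\le2N$. Define

$$\bar w=w^\star-H\|a\|_1\zeta+\sum_{j\ge2}\theta_ja_j=Na_1+\frac{H\|a\|_1}{1+\delta}\,\omega+\sum_{j\ge2}\theta_ja_j.$$

For large $N$, we have $\|\bar w\|_1\le CN$ and $\|\bar w\|_\infty\le N\|a\|_\infty$. For small $\epsilon$, (15) and (18) show that $\bar r=\bar A\bar w-\bar y$ satisfies $\|\bar r\|\le0.2\sqrt N$.

**Step 3: a finite-step energy bound.** We use the entropy potential of Anonymous (2027, Appendix C.3). Let $\bar w^\pm$ be the positive and negative parts of $\bar w$, let $\mathrm{kl}(x,x')=x\log(x/x')-x+x'\ge0$, and put

$$\mathcal D_t=\sum_e\big\{\mathrm{kl}(\bar w_e^+,u_{t,e}^2)+\mathrm{kl}(\bar w_e^-,v_{t,e}^2)\big\}.$$

Then $\mathcal D_0\le CN\{\log(CN)+2K\}+2m\alpha^2\le CNK$. Substituting (3) and using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ gives

$$\mathcal D_{t+1}-\mathcal D_t\le-4\eta_t\langle r_t,r_t-\bar r\rangle+8\eta_t^2\sum_e|\bar w_e|g_{t,e}^2+4\eta_t^2\sum_e(u_{t,e}^2+v_{t,e}^2)g_{t,e}^2.$$

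The first term is at most $-2\eta_t\|r_t\|^2+0.08N\eta_t$. By (16), the second is at most $8.8c_\circ\eta_t\|r_t\|^2\le\eta_t\|r_t\|^2$. By (4), the third is at most $10^4\eta_t\{\mathcal L(w_t)-\mathcal L(w_{t+1})\}$. Its sum over $t$ is at most $C\|\tilde y\|^2\sup_t\eta_t\le CN$, again by (16). With $\tau_T=\sum_{t<T}\eta_t$, we obtain

$$\mathcal D_T+\sum_{t<T}\eta_t\|r_t\|^2\le C_1NK+0.08N\tau_T\tag{19}$$

for a constant $C_1$.

**Step 4: late iterates overfit.** Suppose $\tau_T\ge6C_1K$. Monotonicity and (19) give $\|r_T\|^2\le N/6+0.08N<N/4$. By (15),

$$\|A(w_T-w^\star)\|\ge\|\xi_0\|-\|r_T\|\ge0.2\sqrt N.$$

**Step 5: early iterates miss the voxel.** Suppose $\tau_T<6C_1K$. The right side of (19) is then at most $2C_1NK$. The inequality $\mathrm{kl}(x,x')\ge x'/2-x$ gives

$$\|u_T\|^2\le2\mathcal D_T+2\|\bar w\|_1\le CNK.$$

Let $Z=-\sum_{t<T}x_t$. By (18) and the Cauchy–Schwarz inequality,

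$$|\langle Z,\zeta\rangle|\le2\|\bar A\zeta\|\Big(\tau_T\sum_{t<T}\eta_t\|r_t\|^2\Big)^{1/2}\le C\epsilon K.$$

By (3) and (17), $Z_e\le\log(u_{T,e}/\alpha)+\sum_{t<T}x_{t,e}^2$. Also, (16) and (19) give

$$\sum_{t<T}\|x_t\|^2\le4\sum_{t<T}\eta_t^2\gamma\|r_t\|^2\le CK.$$

Average against $\omega$, and use Jensen's inequality and $N\|\omega\|_\infty\le C$:

$$\langle Z,\omega\rangle\le K+\tfrac12\log\big(\|\omega\|_\infty\|u_T\|^2\big)+CK\|\omega\|_\infty\le K+\tfrac12\log(CK)+\frac{CK}q\le\Big(1+\frac\delta2\Big)K.$$

The last inequality holds because $K$ and $q$ are large when $N$ is large. For small $\epsilon$, it follows that

$$\frac{\langle Z,a_0\rangle}{\|a\|_1}=\langle Z,\zeta\rangle+\frac{\langle Z,\omega\rangle}{1+\delta}\le K.$$

Hence some $e\in\operatorname{supp}a_0$ has $\operatorname{sign}(a_{0,e})Z_e\le K$. Since $1+x\le\exp(x)$, we have $u_{T,e}\le\alpha\exp(Z_e)$ and $v_{T,e}\le\alpha\exp(-Z_e)$. Therefore

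$$\operatorname{sign}(a_{0,e})\,w_{T,e}\le\alpha^2\exp(2K)=1.$$

The true difference $Ha_{0,e}$ has magnitude at least $H$. By (17), coordinate $e$ of $D(b(w_T)-b^\star)=w_T-Pw_T-w^\star$ has magnitude at least $H-1-H/4\ge H/2$.

The weak row and the orthonormal rows give $\|\Phi w\|\ge\beta\|w_S\|$ for every $w$. Thus $\|A(w_T-w^\star)\|\ge0.999\beta H/2\ge\epsilon\sqrt N$. Together with Step 4, this proves (ii) for GD.

**Step 6: compatibility and the TV fit.** Let $w$ be consistent, and write $w_S=\vartheta a_0+w_\perp$ with $w_\perp\perp a_0$. Then $\|w_\perp\|\le\|\Phi w\|$, so

$$\|w_S\|_1\le|\langle\operatorname{sign}(a_0),w\rangle|+C\|\Phi w\|.$$

Since $\langle z,w\rangle=0$, we have $\langle\operatorname{sign}(a_0),w\rangle=\langle\varphi,w\rangle-\langle(1+\delta)s-z,w\rangle$. With $S'=\operatorname{supp}s\cup\operatorname{supp}z$, (7) gives

$$\|w_S\|_1\le(1-\delta)\|w_{S'}\|_1+C\|\Phi w\|.$$

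This proves (10).

Apply the last inequality to $w=\hat w-w^\star$, and put $f=\Phi w$. Let $J$ index the nuisance rows. Their supports are disjoint from each other and from $S\cup S'$, and their entries have magnitude at most one. Hence

$$\|w^\star\|_1-\|\hat w\|_1\le\|w_S\|_1-\|w_{S^c}\|_1\le C\|f\|-\|f_J\|_1.$$

The first-order optimality condition gives $\|Uf\|^2\le\langle\xi,Uf\rangle+\lambda(\|w^\star\|_1-\|\hat w\|_1)$. Put $\nu=U^\top\xi$. Define $\nu'_j=(2|\nu_j|-\lambda)_+$ for $j\in J$, and $\nu'_j=2|\nu_j|$ for the $O(1)$ other rows. Then

$$\|Uf\|^2+|\langle\xi,Uf\rangle|\le(C\lambda+\|\nu'\|)\|f\|.$$

Since $\|Uf\|\ge0.999\|f\|$, it follows that

$$\|f\|^2+|\langle\xi,Uf\rangle|\le C(\lambda^2+\|\nu'\|^2).\tag{20}$$

Each $\nu_j$ is centered Gaussian with variance at most $1.003$. For $\lambda=5\sqrt{\log N}$, the right side of (20) is therefore at most $C\log N$, both in expectation and with probability at least $1-CN^{-2}$.

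The background error is $Q^\top(\hat b_\lambda-b^\star)=G_0^\dagger(\varepsilon-Gf)$. Here $\|G_0^\dagger G\|\le2$, and $G_0^\dagger\varepsilon$ is Gaussian in bounded dimension with bounded covariance. The squared background error is thus at most $C\log N$ with probability at least $1-CN^{-2}$. This proves (i). All failure probabilities sum to at most $1/N$ for large $N$.

**Step 7: gradient flow and positive definite covariance.** On a bounded time interval, GD with a sufficiently small constant step is admissible, and it converges to gradient flow as the step vanishes. This proves (ii) for the flow.

Now replace $X$ by $X+\varsigma G_1$, where $G_1$ is an independent standard Gaussian matrix. This preserves (10). Fix a realization in the event above. As $\varsigma\downarrow0$, the loss, cap, reconstruction map, and risks converge to their unperturbed versions.

Suppose that, along a sequence $\varsigma\downarrow0$, admissible runs of length at most $T_{\max}$ reached half the lower bound. A subsequence of their steps would converge to nonnegative steps satisfying (5) and the second inequality in (4) for the unperturbed problem. Steps 1–5 used only these properties, so this is a contradiction.

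Likewise, the perturbed TV fits are bounded, and their limit points are unperturbed TV fits. Both conclusions therefore hold, with a factor two lost, for all $\varsigma$ below a positive random threshold. Choose a deterministic $\varsigma>0$ that is below this threshold except with probability $1/N$. □

### A.3 Proof of Corollary 3

We keep the notation of Appendix A.2, with $\sigma^2=n$, and verify (16) for $B=0$. Clearly $\|\Phi\|^2\le Cq^{d-1}$, $\|\tilde y\|\le CN$, and $V\asymp N$. By (8),

$$\langle(I-P)\varphi,\omega\rangle\ge1-\|\varphi\|\|P\omega\|\ge\tfrac12,\qquad \|\omega\|^2\le Cq^{1-d}.$$

Hence $\gamma\ge c\|(I-P)\varphi\|^2\ge cq^{d-1}$, which gives the second inequality in (16) for large $q$.

Next, $\ell=\max_j\|\Phi(I-P)e_j\|$. A nuisance row gives $\ell\ge c$. Lemma B.1 below gives $\ell\le C+2\|(I-P)s\|_\infty\le C\log q$. Thus $\eta_t\gamma\le Cq^{d-1}/(mN)\le C/(qN)$, which gives the first inequality in (16).

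The remainder of Appendix A.2 applies unchanged. The final claim follows from $V\le C\sigma N/\sqrt n$ in the original units. □

## B Proofs of the Upper Bounds

Here $k=0$, so $D$ is the incidence matrix of the grid and $L=D^\top D$ is its Laplacian. The edge-isoperimetric inequality of Bollobás & Leader (1991) implies that every voxel set $W$ with $|W|\le p/2$ has edge boundary of size

$$|\partial W|\ge|W|^{1-1/d}\ge|W|/q.\tag{21}$$

### B.1 Proof of Theorem 4

**Step 1: the minimum-energy solution.** Let $f$ minimize $\|f\|^2$ subject to (12). The equality constraint is equivalent to $D^\top f=D^\top A^\top\theta$. All constraints are polyhedral, so there is a multiplier $\psi\in\mathbb R^p$ such that $f_e$ is the projection of $(D\psi)_e$ onto $[-1-f_{0,e},1-f_{0,e}]$.

Put $\rho_e=\min\{|(D\psi)_e|,1\}$. Then $f_e$ has the sign of $(D\psi)_e$, and

$$\tfrac12\rho_e\le|f_e|\le\tfrac32\rho_e.\tag{22}$$

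**Step 2: compressing the multiplier.** Order the voxels by increasing $\psi$, breaking ties arbitrarily. Gap $i$ lies between ranks $i$ and $i+1$, and its length is the increase of $\psi$ between them. An edge *crosses* the gaps between the ranks of its endpoints. Thus $|(D\psi)_e|$ is the total length crossed by $e$.

For each $j\ge0$, form the two blocks of consecutive gaps

$$\{i\le p/2:\ 2^j\le i<2^{j+1}\},\qquad \{i>p/2:\ 2^j\le p-i<2^{j+1}\},$$

omitting empty ones. A block of level $j$ involves at most $2^{j+1}$ voxels. Hence at most $4d2^j$ edges are *incident* to it, meaning that they have an endpoint among these voxels. By (21), each of its gaps is crossed by at least $2^{j(1-1/d)}$ edges.

Call a block of level $j$ *long* if its total length exceeds $8d\,2^{j/d}$. Shrink the gaps of each long block proportionally so that its length equals this value, and leave all other gaps unchanged. Let $\phi$ be an image with the same ordering and the new gaps. Then $(D\phi)_e$ lies between $0$ and $(D\psi)_e$, and

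$$\max\phi-\min\phi\le16d\sum_{2^j\le p}2^{j/d}\le Cq.$$

**Step 3: compression retains the energy.** We claim that

$$\sum_e\rho_e^2\le2\mathcal S,\qquad \mathcal S:=\sum_e\rho_e|(D\phi)_e|.\tag{23}$$

Consider a long block of level $j$. Summed over all edges, the new length crossed inside this block is at least $8d\,2^{j/d}\,2^{j(1-1/d)}=8d2^j$. An edge that crosses part of the block without being incident to it crosses all of it, and so has $|(D\phi)_e|>1$.

Edges with $\rho_e<1$ can therefore contribute to this sum only if they are incident to the block, and each contributes less than one. It follows that edges with $\rho_e=1$ contribute at least $4d2^j$. This is at least the number of edges incident to the block. The blocks are disjoint, so at most $\mathcal S$ edges are incident to some long block.

Every other edge either crosses an entire long block or crosses no gap of one. In both cases $|(D\phi)_e|\ge\rho_e$, so these edges contribute at most $\mathcal S$ to $\sum_e\rho_e^2$. This proves (23).

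**Step 4: testing the constraint.** We have $\mathcal H(\phi)\le\mathcal S$. Applying (11) to $\phi$ divided by a constant gives $\|AD\phi\|^2\le C\gamma_*\mathcal S$. By (22) and (12),

$$\tfrac12\mathcal S\le\langle f,D\phi\rangle=\langle\theta,AD\phi\rangle\le\|\theta\|\sqrt{C\gamma_*\mathcal S}.$$

Thus $\mathcal S\le C\gamma_*\|\theta\|^2$. Finally, (22) and (23) give $\|f\|^2\le\frac92\mathcal S$. □

### B.2 The consistency projection

Bounds of the following type are familiar from electrical routing (Lawler & Narayanan, 2009). We include a proof for the nonperiodic grid.

**Lemma B.1.** *For $k=0$ and $q\ge2$, $\|I-P\|_{\infty\to\infty}\le C\log q$.*

*Proof.* Write $I-P=\int_0^\infty(De^{-tL/2})(De^{-tL/2})^\top dt$. The matrix $e^{-tL}$ is a tensor power of the doubly stochastic heat kernel of the path. That kernel is obtained by reflection from the heat kernel $p_t$ on $\mathbb Z$. Since $p_t$ is symmetric and unimodal,

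$$\sum_x|p_t(x+1)-p_t(x)|=2p_t(0)\le C(1+t)^{-1/2}.$$

The absolute row and column sums of $De^{-tL/2}$ are therefore at most $C(1+t)^{-1/2}$. The integral up to $t=q^3$ contributes at most $C\log q$. The smallest positive eigenvalue of $L$ is at least $4/q^2$, so the remainder contributes at most $\sqrt m\,e^{-4q}\le C$. □

### B.3 Proof of Theorem 5

**Step 1: two TV certificates.** Let $\hat w$ and $\hat w'$ be TV solutions for the noises $\xi$ and $-\xi$. Put

$$h=A(\hat w-w^\star),\qquad h'=A(\hat w'-w^\star),\qquad r=\xi-h,\qquad r'=-\xi-h'.$$

Optimality provides an array $F$ with $\|F\|_\infty\le\lambda$, $\langle F,\hat w\rangle=\lambda\|\hat w\|_1$, and $(I-P)F=A^\top r$. Let $F'$ be its analogue for $\hat w'$. Then

$$0\le\lambda\|\hat w\|_1-\langle F',\hat w\rangle\le\langle F-F',\hat w-\hat w'\rangle=\langle r-r',h-h'\rangle\le\Gamma,$$

where $\Gamma=2\langle\xi,h-h'\rangle$. Write $r_+=(r+r')/2=-(h+h')/2$ and $r_-=(r-r')/2$. By symmetry of the noise,

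$$\mathbb E\|r_+\|^2\le\mathbb E\,\mathrm{Pred}_n(\hat b_\lambda),\qquad \mathbb E\,\Gamma=4\mathbb E\langle\xi,h\rangle\le4\sigma^2\mathrm{df}(\lambda)/n.\tag{24}$$

**Step 2: certificates for the relaxed loss.** Set $\mu=4\|I-P\|_{\infty\to\infty}$ and $\Lambda=\mu\lambda$. By Lemma B.1, $4\le\mu\le C\log q$. For $\tau\in\{0,2\}$, the array $F_\tau=\frac{\mu+\tau}2F+\frac{\mu-\tau}2F'$ satisfies

$$\|F_\tau\|_\infty\le\Lambda,\qquad \langle F_\tau,\hat w\rangle\ge\Lambda\|\hat w\|_1-\mu\Gamma,\qquad (I-P)F_\tau=A^\top(\mu r_++\tau r_-).$$

Moreover, $\|\tau A^\top r_-\|_\infty\le\|(I-P)(F-F')\|_\infty\le\Lambda/2$.

Apply Theorem 4, scaled by $\Lambda$, with base flow $\tau A^\top r_-$ and $\theta=\mu r_+$. The system is feasible because $F_\tau-\tau A^\top r_-$ solves it. We obtain a solution $f^{(\tau)}$ with $\|f^{(\tau)}\|^2\le C\gamma_*\mu^2\|r_+\|^2$. Define

$$R_\tau=\big(\mu r_++\tau r_-,\ Pf^{(\tau)}/\sqrt\gamma\big).$$

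Then $\bar A^\top R_\tau=\tau A^\top r_-+f^{(\tau)}$. This differs from $F_\tau$ by an element of the range of $P$, which is orthogonal to $\hat w$.

Extend $R_\tau$ affinely to $\tau\in[0,2]$, with slope $\dot R$. Throughout this interval,

$$\|\bar A^\top R_\tau\|_\infty\le\Lambda,\qquad \langle\bar A^\top R_\tau,\hat w\rangle\ge\Lambda\|\hat w\|_1-\mu\Gamma.\tag{25}$$

Put $\vartheta=(r,0)-\dot R$. Its first block is $r-r_-=r_+$, so

$$\|R_0\|^2+\|\vartheta\|^2\le C\mu^2(1+\gamma_*/\gamma)\|r_+\|^2.\tag{26}$$

**Step 3: the dual form of the flow.** We use the standard mirror-flow representation (Woodworth et al., 2020). Let $K=\log(1/\alpha^2)$, change time by $t=K\tau/(4\Lambda)$, and set

$$\Theta(\tau)=\int_0^\tau(\bar y-\bar Aw)\,d\tau',\qquad \Psi(Y)=\frac{2\alpha^2\Lambda}K\sum_e\cosh(KY_e/\Lambda).$$

Integrating $\dot u=-2u\odot g$ and $\dot v=2v\odot g$ in the original time gives $w=\nabla\Psi(\bar A^\top\Theta)$. With $\Psi^*$ the convex conjugate, the function

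$$\mathcal J(\Theta)=\Psi(\bar A^\top\Theta)-\langle\bar A^\top\Theta,\hat w\rangle+\Psi^*(\hat w)$$

is convex and nonnegative. Along the flow, its gradient is $E=\bar A(w-\hat w)$.

If $\|Y\|_\infty\le\Lambda$, then $\Psi(Y)\le2m\Lambda/K$. The inequalities $2\cosh x\ge\exp|x|$ and $x\log x\le x^2$ give $\Psi^*(\hat w)\le\Lambda\|\hat w\|_1+\Lambda\|\hat w\|^2/K$. By (25), for $0\le\tau\le2$,

$$\mathcal J(R_\tau)\le\varrho:=\mu\Gamma+\Lambda(2m+\|\hat w\|^2)/K.$$

**Step 4: tracking the certificates.** As in source-condition analyses of Bregman flows (Burger et al., 2007), we control the distance to a dual certificate, which here moves with time. Put

$$W=\Theta-R_\tau,\qquad \mathcal V=\tau\mathcal J(\Theta)+\tfrac12\|W\|^2.$$

In the new time, $\dot\Theta=\dot R+\vartheta-E$ and $\tau\dot R-W=R_{2\tau}-\Theta$. Hence

$$\dot{\mathcal V}=\big[\mathcal J(\Theta)+\langle E,R_{2\tau}-\Theta\rangle\big]+\langle\tau E+W,\vartheta\rangle-\tau\|E\|^2.$$

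For $0\le\tau\le1$, convexity bounds the bracket by $\mathcal J(R_{2\tau})\le\varrho$. Therefore

$$\dot{\mathcal V}\le\mathcal V+\varrho+\|\vartheta\|^2-\tfrac\tau2\|E\|^2.$$

Multiply by $e^{-\tau}$ and integrate over $[0,1]$. Since $\mathcal V\ge0$, $\mathcal V(0)=\frac12\|R_0\|^2$, and $\int_0^1\tau e^{-\tau}d\tau\ge1/4$,

$$\min_{0\le\tau\le1}\|E\|^2\le8\big(\|R_0\|^2+\|\vartheta\|^2+\varrho\big).$$

By (6), $\mathrm{Pred}_n(b(w))\le2\|E\|^2+2\mathrm{Pred}_n(\hat b_\lambda)$. Taking expectations and using (24) and (26) proves (13). The constant $C'$ is finite because $\|\hat w\|\le\|\hat w\|_1\le\|\tilde y\|^2/(2\lambda)$. □

### B.4 Proof of Corollary 6

The upper bounds follow from (13) and $\gamma_*/\gamma\le q/\kappa$.

For the lower bound, take $N\asymp q/\kappa$ and $n$ large in Theorem 2. Fix a design in the singular-value event of Appendix A.2. The noise event (15) has conditional probability at least $1/2$, so the numerator of (14) is at least $c\sigma^2N/n$. By (20), the denominator is at most $C\sigma^2\log N/n$, since the background adds only $\sigma^2/n$ to each of its two terms. □

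### B.5 Proof of Proposition 7

The ratio $\gamma_*/\|A\|^2$ is invariant under scaling of $X$, so take $X$ standard Gaussian. The eigenvalues of $L$ are $\sum_i4\sin^2(\pi j_i/(2q))\ge4\|j\|^2/q^2$, for $j\in\{0,\dots,q-1\}^d$. Hence $\operatorname{tr}L^\dagger\le Cq^d\log q$.

Put $\tau=\operatorname{tr}L^\dagger/n$ and $M=(I+\tau L)^{-1/2}(I-QQ^\top)$. Then $\|M\|\le1$ and $\|M\|_F^2\le n$. The inequality $\mathbb E\|XM\|\le\sqrt n\|M\|+\|M\|_F$ (Gordon, 1985) and Gaussian concentration give $\|XM\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Since $AD\phi=\Pi X(I-QQ^\top)\phi/\sqrt n$, on this event

$$\|AD\phi\|^2\le9\big(\|\phi\|^2+\tau\|D\phi\|^2\big)\qquad\text{for all }\phi.$$

In (11) we may assume that $\phi$ has median zero, so $\|\phi\|_\infty\le q$. Apply (21) to the level sets of the positive and negative parts of $\phi|\phi|$. Then split the edges according to whether $|(D\phi)_e|>1$:

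$$\|\phi\|^2\le q\sum_{e=\{i,j\}}|(D\phi)_e|(|\phi_i|+|\phi_j|)\le2q^2\mathcal H(\phi)+q\sqrt{4d\,\mathcal H(\phi)}\,\|\phi\|.$$

Thus $\|\phi\|^2\le Cq^2\mathcal H(\phi)$, and $\gamma_*\le C(q^2+q\tau)$.

Finally, let $\phi_1$ be a unit eigenvector for the smallest positive eigenvalue of $L$, so that $\|D\phi_1\|^2\le\pi^2/q^2$. The vector $X\phi_1$ is independent of $X\mathbf 1$. Hence $n\|AD\phi_1\|^2$ is chi-squared with $n-1$ degrees of freedom. With probability at least $1-Ce^{-cn}$, this gives $\|A\|^2\ge q^2/(2\pi^2)$. Dividing the two bounds proves the proposition. □
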